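\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Minimax marginal raking: improving uniformly on the efficiency bound with parametric working models}
\author{Claude}
\date{Autonomous unpublished manuscript}

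\begin{document}
\maketitle

\begin{abstract}
Marginal generalized raking estimates a treatment-specific mean from two-phase data using four parametric working models. It is consistent when one model in each of two pairs is correct, and it reaches the nonparametric efficiency bound when all four are. We show that this bound can be improved on with no loss of robustness. We construct a nonlinear calibration estimator that is root-$n$ consistent uniformly over the multiply robust model, together with uniformly valid confidence intervals. Its local worst-case mean squared error is at most the bound under every admissible pattern of misspecification, and equals the local minimax risk whenever the missing-data model is correct. When all four models are correct, the minimax risk is strictly below the bound if and only if the outcome model and the propensity score model are each informative about the target. This cannot happen with complete data, but it can with a missing confounder. In an example with main-effects models, the reduction in worst-case mean squared error approaches at least one half. No asymptotically linear estimator achieves such a reduction.
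\end{abstract}

\section{Introduction}\label{sec:intro}

Many biomedical studies record inexpensive variables on a whole cohort and collect the remaining ones, such as further confounders or validated measurements, on a subsample. Estimating a marginal treatment effect from such data requires one adjustment for selection into the subsample and another for confounding. Generalized raking \citep{deville1992} makes the first adjustment by calibrating sampling weights, and is closely tied to augmented inverse probability weighting \citep{robins1994,lumley2011}.

\citet{williamson2026} introduced marginal generalized raking (MGR) for this problem. Their Theorem~1 concerns four working models: a missing-data model, a model for the raking variable, an outcome regression and a propensity score. If one of the first two and one of the last two are correct, it states that MGR is asymptotically equivalent to the doubly augmented (AIPCW-AIPTW) estimator. If all four are correct, it states that MGR is efficient. Efficiency at the intersection of the working models is the usual notion of optimality for multiply robust estimators \citep{robins2001,tchetgen2012}. Recent two-phase estimators that use machine learning target the same nonparametric bound \citep{barnatchez2025,qiu2026}. Away from the intersection, the methods of \citet{cao2009}, \citet{tan2010} and \citet{rotnitzky2012} minimize variance within a class of augmented estimators. One can go below the bound by trusting a parametric model, but this raises the risk at nearby distributions where that model fails \citep{bickel1984,lumley2017,armstrong2023}. Stein-type averaging avoids the increase for vector targets \citep{cheng2019}.

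In this article we strengthen the theorem of \citet{williamson2026} in three ways, for a scalar target.
\begin{enumerate}
\item One correct model in each pair is enough for a risk no larger than the efficiency bound. No smoothness is required of the misspecified functions. Root-$n$ consistency and interval coverage hold uniformly.
\item Even when all four models are correct, the worst-case risk over a neighborhood can be strictly below the bound, and the intervals strictly shorter than the efficient Wald interval. We give a necessary and sufficient condition for the gain in risk.
\item The risk is the smallest possible, among all estimators, whenever the missing-data model is correct. This includes studies with known sampling probabilities.
\end{enumerate}
The second point has a simple source. Consider the multiply robust estimator, the efficient estimator under the outcome model, and the efficient estimator under the propensity score model. When a confounder is missing, each of the last two can be more precise than the first. At least one of them is valid, although we do not know which. A suitable median of the three is more accurate than the first estimator, whatever the bias of the invalid one.

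We build on several earlier ideas. Attaining a conditional moment bound with many unconditional moments goes back to \citet{chamberlain1987}. \citet{lewbel2023} use overidentification statistics to weight estimators from two models, one of which is correct. \citet{cai2004} study linear functionals over finite unions of convex sets in Gaussian models, where linear estimators need not be minimax. Our risk calculation uses the identity of \citet{stein1981}. To our knowledge, it has not been shown before that locally efficient multiply robust estimators can fail to be locally minimax in their own model, nor has an estimator attaining the minimax risk been given.

Section~\ref{sec:method} describes the estimator and states the results. Section~\ref{sec:example} computes the gain in an example, and Section~\ref{sec:conclusions} discusses limitations. The Supplementary Material contains the proofs.

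\section{Minimax raking for marginal estimands}\label{sec:method}

\subsection{Data structure and notation}

The ideal data form a Euclidean vector $D=(V,W)$, where $V$ is always recorded and $W$ is recorded only if $R=1$. The components of $D$ include confounders $L$, a binary exposure $X$, and an outcome $Y$ that is bounded by a fixed constant. Any of these may belong to $W$. We observe $n$ independent copies of $O=(V,R,RW)\sim P$ and assume $R\indep W\mid V$. Let
\[
\pi(v)=P(R=1\mid V=v),\quad Q(x,l)=E(Y\mid X=x,L=l),\quad g(l)=P(X=1\mid L=l),
\]
with $\pi>0$ and $0<g<1$. The target is $\mu_1=E\{Q(1,L)\}$, which is the mean outcome under treatment given the usual causal assumptions.

For a function $u$ of $D$, define
\[
\cA u=\frac{R}{\pi}u-\Big(\frac{R}{\pi}-1\Big)E(u\mid V),
\qquad\text{and let}\qquad
H=Q(1,L)+\frac{X}{g(L)}\{Y-Q(1,L)\}.
\]
The uncentered raking variable is $\eta(V)=E(H\mid V)$. The nonparametric efficient influence function is $\phi=\cA H-\mu_1$, and the efficiency bound is $\sigma^2=E\phi^2$ \citep{robins1994}. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $|\cdot|$ for the Euclidean norm. Conditioning on $D$ gives
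\begin{equation}\label{eq:inner}
\ip{\cA u}{\cA u'}=E(uu')+E\{(1/\pi-1)\cov(u,u'\mid V)\}.
\end{equation}

\subsection{Working models}

The working models are $\pi_\gamma$, $Q_\beta$, $g_\zeta$, and an imputation model $p_\lambda(w\mid v)$, which is a density with respect to a fixed probability kernel $\nu(dw\mid v)$. We label them $\pi$, $Q$, $g$ and $\eta$. A model may have no free parameter, as with a known design. Put $\theta=(\gamma,\lambda,\beta,\zeta)$ and let a dot denote differentiation in a parameter. Define $\cA_\theta$ and $H_\theta$ by substituting $\pi_\gamma$, $E_\lambda(\cdot\mid V)$, $Q_\beta$ and $g_\zeta$ into $\cA$ and $H$. We estimate $\theta$ by minimizing the norm of the sample mean of
\[
\psi_\theta=\Big(\dot\pi_\gamma(R-\pi_\gamma),\ \ R\,\dot p_\lambda/p_\lambda,\ \ \cA_\theta\{\dot Q_\beta(Y-Q_\beta)\},\ \ \cA_\theta\{\dot g_\zeta(X-g_\zeta)\}\Big).
\]
The sample mean of $\cA_\theta H_\theta$ at the fitted value is the AIPCW-AIPTW estimator. We denote its asymptotic variance by $v_0(P)$.

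We use three regularity conditions.
\begin{itemize}
\item[(A1)] \textit{(positivity)} The functions $\pi$, $g$, $1-g$ and $\var(Y\mid X,L)$ are bounded away from zero.
\item[(A2)] \textit{(smooth working models)} Each of the four parameters ranges over a compact convex set. The working models have three continuous derivatives in their parameters, and the models and these derivatives are uniformly bounded. The functions $\pi_\gamma$, $p_\lambda$, $g_\zeta$ and $1-g_\zeta$ are uniformly bounded away from zero.
\item[(A3)] \textit{(identified limits)} The equation $E\psi_\theta=0$ has a root $\theta_*$ at distance at least $c>0$ from the boundary. If one block $\theta_{*j}$ of $\theta_*$ is replaced by any other value $\theta_j$, the corresponding block of $E\psi_\theta$ has norm at least $c|\theta_j-\theta_{*j}|$.
\end{itemize}
Condition (A2) is assumed throughout. The specification conditions are numbered as in \citet{williamson2026}.
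\begin{itemize}
\item[(B1)] \textit{(outcome regression)} $Q=Q_\beta$ for some $\beta$.
\item[(B2)] \textit{(propensity score)} $g=g_\zeta$ for some $\zeta$.
\item[(B3)] \textit{(missing-data model)} $\pi=\pi_\gamma$ for some $\gamma$.
\item[(B4)] \textit{(imputation model)} $W$ given $V$ has density $p_\lambda$ for some $\lambda$.
\end{itemize}
Those authors state (B4) as consistency of the raking variable, which they compute by imputation. We place the condition on the imputation model itself. It is not needed when (B3) holds.

The \emph{multiply robust model} $\cM$ consists of the distributions satisfying (B1) or (B2), together with (B3) or (B4). Let $\cM_c$ be its subset on which (A3) holds with constant $c$. Multiple robustness rests on the identities
\begin{align}
E(\cA_\theta u)-E u&=E\big[(\pi/\pi_\gamma-1)\{E(u\mid V)-E_\lambda(u\mid V)\}\big],\label{eq:dr1}\\
E H_\theta-\mu_1&=E\big[(g/g_\zeta-1)\{Q(1,L)-Q_\beta(1,L)\}\big].\label{eq:dr2}
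\end{align}
Let $P\in\cM_c$. By (A3), $\gamma_*$ is the true value under (B3), and $\lambda_*$ is the true value under (B4). Thus \eqref{eq:dr1} vanishes at $(\gamma_*,\lambda_*)$. A second use of (A3) shows that $\beta_*$ is the true value under (B1), and $\zeta_*$ under (B2). Hence $E(\cA_{\theta_*}H_{\theta_*})=\mu_1$.

\subsection{Efficiency bounds and local risk}\label{sec:bounds}

We judge an estimator sequence $\tilde\mu_n$ by its worst performance near $P$:
\[
\cR(\tilde\mu_n,P)=\sup_{M>0}\ \inf_{\epsilon>0}\ \limsup_{n\to\infty}\ \sup_{P'\in\cM:\ \|P'-P\|_{TV}\le\epsilon}E_{P'}\min\big[n\{\tilde\mu_n-\mu_1(P')\}^2,M\big].
\]
This criterion gives no credit for superefficiency at $P$ that is paid for at nearby distributions.

Fix $P\in\cM_c$ satisfying (A1), and let $\cT=\{\cA u:Eu=0,\ Eu^2<\infty\}$. Under (B1) and (B2), respectively, define the closed subspaces
\begin{align*}
N_Q&=\big\{\cA[h(X,L)(Y-Q)]:\ Eh^2<\infty,\ E(h\dot Q_{\beta_*})=0\big\},\\
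N_g&=\big\{\cA[h(L)(X-g)]:\ Eh^2<\infty,\ E(h\dot g_{\zeta_*})=0\big\}.
\end{align*}
For a correct model $j\in\{Q,g\}$, let $\Pi_j$ be the projection onto $N_j$ and let $T_j$ be the orthogonal complement of $N_j$ in $\cT$. Put
\[
\Delta_j=\|\Pi_j\phi\|^2,\qquad \sigma_j^2=\sigma^2-\Delta_j .
\]
Then $\sigma_j^2$ is the semiparametric bound for an analyst who knows that model $j$ holds \citep{robins1994}. When both models are correct, we set $\Delta=\min(\Delta_Q,\Delta_g)$. The functions $h(X,L)(Y-Q)$ and $h'(L)(X-g)$ are uncorrelated, so \eqref{eq:inner} and (A1) give a constant $C$ with
\begin{equation}\label{eq:angle}
\|x_Q\|+\|x_g\|\le C\|x_Q+x_g\|\qquad(x_Q\in N_Q,\ x_g\in N_g).
\end{equation}

Identity \eqref{eq:inner} also shows when a model is uninformative. Write $K=(1/\pi-1)(H-\eta)$, so that $\ip{\phi}{\cA u}=E\{u(H+K)\}$ if $Eu=0$. Since $E\{(X-g)H\mid L\}=0$,
\begin{equation}\label{eq:ancillary}
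\begin{aligned}
\Delta_Q=0&\iff E\{(Y-Q)(H+K)\mid X,L\}=a^\top\dot Q_{\beta_*}\text{ for some }a,\\
\Delta_g=0&\iff E\{(X-g)K\mid L\}=a^\top\dot g_{\zeta_*}\text{ for some }a.
\end{aligned}
\end{equation}
If $X$ and $L$ are always observed, then $\Delta_g=0$, in line with \citet{hahn1998}. Otherwise neither restriction in \eqref{eq:ancillary} need hold.

Finally, we define the benchmark that replaces $\sigma^2$. Let $\xi$ be a centered Gaussian process with $\cov\{\xi(u),\xi(u')\}=\ip{u}{u'}$. Consider estimating $\ip{\phi}{s}$ under squared error from the observations $\ip{u}{s}+\xi(u)$, $u\in\cT$. The unknown $s$ lies in the \emph{union} of the spaces $T_j$ over the correct models $j\in\{Q,g\}$. Let $r(P)$ be the supremum of the Bayes risk over finitely supported priors on this union.

\subsection{A median of three estimators}

The classical bound $\sigma^2$ is the minimax risk over the linear span of $T_Q\cup T_g$. Our first result exploits the difference between the union and its span. Throughout, $G$ denotes an independent standard normal variable.

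\begin{lemma}\label{lem:median}
Suppose that (B1) and (B2) hold. Let $u_j\in N_j$ satisfy $0<\|u_j\|^2=d\le\ip{\phi}{u_j}$ for $j=Q,g$. Put $\tau^2=\max(0,-\ip{u_Q}{u_g})$ and
\[
f(x_Q,x_g)=\frac{d}{d+\tau^2}\,E\med(0,\ x_Q+\tau G,\ x_g+\tau G).
\]
Whenever $\delta_Q=0$ or $\delta_g=0$,
\[
E\big[\xi(\phi)-f\{\delta_Q+\xi(u_Q),\delta_g+\xi(u_g)\}\big]^2\le\sigma^2-\frac{d^2}{2(d+\tau^2)}\le\sigma^2-\frac d4 .
\]
\end{lemma}

If $\Delta>0$, we may take $u_j=(\Delta/\Delta_j)^{1/2}\Pi_j\phi$ and $d=\Delta$. Suppose, for instance, that $\Delta_Q=\Delta_g$ and $\ip{u_Q}{u_g}\ge0$. The rule is then the median of the three estimators with influence functions $\phi$, $\phi-\Pi_Q\phi$ and $\phi-\Pi_g\phi$. Its risk is at most $\sigma^2-\Delta/2$ for every value of the bias of the invalid estimator.

\subsection{Minimax marginal raking}

Linear calibration subtracts from an estimator a linear function of sample means whose expectations are known to be zero. We allow a nonlinear function, and use only the knowledge that some of the expectations are zero.

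For each Euclidean argument $z$, let $h_1,h_2,\ldots$ enumerate the functions $\cos(a^\top z)$ and $\sin(a^\top z)$ with rational $a$. Their span is dense in $L^2$ of every finite measure. Each working model supplies a sequence of \emph{calibration variables}:
\begin{align*}
m_{\pi,l}&=h_l(V)(R-\pi_\gamma),& m_{\eta,l}&=R\,[h_l(D)-E_\lambda\{h_l(D)\mid V\}],\\
m_{Q,l}&=\cA_\theta\{h_l(X,L)(Y-Q_\beta)\},& m_{g,l}&=\cA_\theta\{h_l(L)(X-g_\zeta)\}.
\end{align*}
Let $m_\theta\in\mathbb R^{4k}$ collect those with $l\le k$ in four blocks, and put $S_\theta=(\cA_\theta H_\theta,m_\theta)$. A \emph{pair} is an element $(i,j)$ of $\{\pi,\eta\}\times\{Q,g\}$. If both of its models are correct, then $Em_{\theta_*}$ lies in the subspace $\cC_{ij}$ of vectors whose blocks $i$ and $j$ vanish.

For a covariance matrix $\Sigma$, let $(\xi_0,\xi_1)\sim N(0,\Sigma)$ on $\mathbb R\times\mathbb R^{4k}$. For a rule $f:\mathbb R^{4k}\to\mathbb R$ and a set $\cC$, define the error and the maximum risk
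\[
e_f(\delta)=\xi_0-f(\delta+\xi_1),\qquad \varrho(f;\Sigma,\cC)=\sup_{\delta\in\cC}E_\Sigma\,e_f(\delta)^2 .
\]
For intervals we use the loss $\Lambda_\ell(x)=\min[1,\{1+k(|x|-\ell)\}_+]$. Algorithm~\ref{alg:mmr} gives the procedure. To make its choices measurable, we round the entries of a square root of $\Sigma_n$ to multiples of $1/n$, so that only countably many inputs occur.

\begin{algorithm}
\caption{Minimax marginal raking for $\mu_1$, with a level $1-\alpha$ interval}\label{alg:mmr}
\begin{algorithmic}[1]
\State set $k=\lceil\log n\rceil$; split the data into a pilot sample of size $n_0=\lceil n^{1/2}\rceil$ and a main sample of size $N=n-n_0$; fit $\theta$ in each;
\State reject model $j$ if the pilot mean of some fitted $m_{j,l}$, $l\le k$, exceeds $n_0^{-1/4}$ in absolute value;
\State let $\cC_n$ be the union of the $\cC_{ij}$ over pairs with no rejected member (over all pairs, if none remains);
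\State let $\Sigma_n$ be the pilot covariance of $S_\theta-(\PP_{n_0}\dot S_\theta)(\PP_{n_0}\dot\psi_\theta)^{-1}\psi_\theta$ at the pilot fit, where $\PP$ denotes a sample mean and a generalized inverse is used if needed;
\State choose a $k$-Lipschitz rule $f_n$ that minimizes $\varrho(f;\Sigma_n,\cC_n)$ to within $1/k$;
\State with $\theta_N$ the main-sample fit, report $\mu_{1,n}=\mu_{1,n}(f_n)$, where
\[
\mu_{1,n}(f)=\PP_N\cA_{\theta_N}H_{\theta_N}-N^{-1/2}f\big(N^{1/2}\,\PP_N m_{\theta_N}\big);
\]
\State let $\ell_n$ be the least positive multiple of $1/k$ for which some $k$-Lipschitz rule $f_n'$ has $\sup_{\delta\in\cC_n}E_{\Sigma_n}\Lambda_{\ell_n}\{e_{f_n'}(\delta)\}\le\alpha$; report the interval $I_n=\mu_{1,n}(f_n')\pm N^{-1/2}\ell_n$.
\end{algorithmic}
\end{algorithm}

Passing the test in step 2 is never taken as proof that a model is correct. The procedure relies on a model only when its partner has been rejected, and the definition of $\cM$ then makes that reliance valid. Let $z_\alpha$ be the $1-\alpha/2$ standard normal quantile.

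\begin{theorem}\label{thm:main}
Assume (A2) and fix $c>0$.
\begin{itemize}
\item[(a)] For every $M$,
\[
\limsup_{n}\sup_{P\in\cM_c}\Big(E_P\min\{n(\mu_{1,n}-\mu_1)^2,M\}-v_0(P)\Big)\le0,
\]
and $\liminf_n\inf_{P\in\cM_c}P(\mu_1\in I_n)\ge1-\alpha$.
\end{itemize}
In the remaining parts, let $P\in\cM_c$ satisfy (A1).
\begin{itemize}
\item[(b)] We have $\cR(\mu_{1,n},P)\le r(P)$. If (B3) holds, then every estimator sequence has $\cR(\tilde\mu_n,P)\ge r(P)$.
\item[(c)] If exactly one model $j\in\{Q,g\}$ is correct, then $r(P)=\sigma_j^2$. If both are correct, then
\[
\sigma^2-\Delta\ \le\ r(P)\ \le\ \sigma^2-\Delta/4 ,
\]
so $r(P)<\sigma^2$ if and only if both $\Delta_Q$ and $\Delta_g$ are positive.
\item[(d)] There is a constant $\ell(P)\le z_\alpha\sigma$ such that $\ell_n\le\ell(P)+o_{P_n}(1)$ whenever $P_n\in\cM$ converges to $P$ in total variation. If exactly one $j\in\{Q,g\}$ is correct, we can take $\ell(P)=z_\alpha\sigma_j$. If both are correct and $\Delta>0$, we can take $\ell(P)<z_\alpha\sigma$.
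\end{itemize}
\end{theorem}

The variance $v_0$ is bounded on $\cM_c$, so part (a) includes uniform root-$n$ consistency. By (b) and (c), when one of the outcome and propensity models is wrong, the estimator does as well as the bound for an analyst who knows that the other is right. When both are right, the gain requires giving up asymptotic linearity.

\begin{proposition}\label{prop:linear}
Let $P\in\cM_c$ satisfy (A1) and (B1)--(B3). If $\tilde\mu_n$ is asymptotically linear at $P$ and $\cR(\tilde\mu_n,P)<\infty$, then its asymptotic variance is at least $\sigma^2$. In particular, every estimator that is asymptotically linear at $P$ has $\cR(\tilde\mu_n,P)\ge\sigma^2$.
\end{proposition}

This also explains why $\sigma^2$ is the right point of comparison. Theorem~1 of \citet{williamson2026} is stated with an influence function projected onto the outcome model, whereas its proof works with $\phi$. By Proposition~\ref{prop:linear}, an estimator whose influence function at such a $P$ has variance below $\sigma^2$ has infinite local risk in $\cM$.

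The conclusions $\cR\le\sigma_j^2$ and $\cR\le\sigma^2-\Delta/4$, as well as parts (a) and (d), remain true if steps 5 and 7 search only over $k$-Lipschitz rules in the finite-dimensional family
\begin{equation}\label{eq:family}
f(x)=a_0^\top x+E\med(0,\ a_1^\top x+\tau G,\ a_2^\top x+\tau G),
\end{equation}
because their proofs use no other rules. All proofs also apply to $\mu_0=E\{Q(0,L)\}$ and to the average treatment effect $\mu_1-\mu_0$, with the corresponding choice of $H$.

\section{A two-site example}\label{sec:example}

Let the site $Z$ and the exposure $X$ be uniform on $\{0,1\}$. Let a covariate $W$ and an error $U$ be uniform on $\{-1,1\}$, with all four variables independent. Put $Y=W+U$, $L=(Z,W)$ and $V=(Z,X,Y)$. The covariate $W$ is measured on everyone at site $0$, and with known probability $p$ at site $1$. We fit a linear outcome model in $(1,X,Z,W)$ and a logistic propensity model in $(1,Z,W)$, and impute from the true distribution. Conditions (A1)--(A3) and (B1)--(B4) all hold.

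Here $\mu_1=0$ and $H=W+2XU$. Consider
\[
b_Q=(2Z-1)(2X-1)U,\qquad b_g=(2Z-1)W(1-2X).
\]
These are scores for a site-by-exposure interaction in the outcome model and a site-by-covariate interaction in the propensity model. Each interaction is orthogonal to the main effects, so $\cA b_j\in N_j$. The variables $H$, $b_Q$ and $b_g$ are uncorrelated, with variances $3$, $1$ and $1$. At site $1$, each equals $(1-2X)W$ plus a function of $V$. Since $\var(W\mid V)=1\{Y=0\}$, identity \eqref{eq:inner} shows that $(\phi,\cA b_Q,\cA b_g)$ has covariance matrix
\[
\begin{pmatrix}3+B&B&B\\ B&1+B&B\\ B&B&1+B\end{pmatrix},\qquad B=\frac{1-p}{4p}.
\]
Lemma~\ref{lem:median} applies with $u_j=B(1+B)^{-1}\cA b_j$, $d=B^2/(1+B)$ and $\tau=0$. The maximum risk of a rule bounds every Bayes risk, so
\[
\sigma^2=3+B,\qquad \cR(\mu_{1,n},P)=r(P)\le 3+B-\frac{B^2}{2(1+B)} .
\]
Table~\ref{tab:example} evaluates these expressions. Their ratio tends to $1/2$ as $p\to0$.

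\begin{table}[h]
\centering
\caption{The efficiency bound and the guaranteed local worst-case risk in the two-site example.}\label{tab:example}
\begin{tabular}{lrrr}
\toprule
$p$ & $\sigma^2$ & Upper bound on $\cR(\mu_{1,n},P)$ & Ratio\\
\midrule
$1/5$ & 4 & 3.75 & 0.94\\
$1/21$ & 8 & 5.92 & 0.74\\
$1/101$ & 28 & 15.98 & 0.57\\
\bottomrule
\end{tabular}
\end{table}

Under misspecification the gain can be unbounded. Replace the propensity model by the incorrect constant $1/3$. Then $r(P)=\sigma_Q^2\le 3+B-B^2/(1+B)<4$ for every $p$, while $\sigma^2\to\infty$ as $p\to0$.

\section{Conclusions}\label{sec:conclusions}

The assumption that one of two working models is correct is usually invoked only to protect against bias. In two-phase studies it can also reduce mean squared error, even when both models fit. Theorem~\ref{thm:main} identifies the largest possible reduction when the missing-data model is correct, and attains it while keeping uniform validity over the multiply robust model.

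Some questions remain open. When only the imputation model in the first pair is correct, we prove the upper bound $r(P)$ but do not claim that it is optimal. The intervals improve on Wald intervals, but we have not shown that they are the shortest possible. The minimax rule is defined by an optimization problem for which we give no efficient algorithm, and the family \eqref{eq:family} is a more practical starting point. Our results are asymptotic, the values of $k$ and $n_0$ were chosen for convenience of proof, and we have not studied finite-sample performance.

\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{The Gaussian problem}

In this section (B1) and (B2) both hold. By \eqref{eq:angle}, $N_Q\cap N_g=\{0\}$ and $N_Q+N_g$ is closed. We call $\{(\delta_Q,\delta_g):\delta_Q=0\text{ or }\delta_g=0\}$ the \emph{cross}, whether its components are scalars or vectors.

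\subsection{Proof of Lemma \ref{lem:median}}

\begin{proof}
By symmetry, take $\delta_Q=0$. Put $A_j=\delta_j+\xi(u_j)+\tau G$ and $A_0=\med(0,A_Q,A_g)$. The pair $(A_Q,A_g)$ is a nondegenerate Gaussian vector, because $u_Q$ and $u_g$ are linearly independent. Both variances equal $\omega=d+\tau^2$, and the covariance lies in $[0,\omega]$.

The median is Lipschitz, and its partial derivative in $A_j$ is $1\{A_0=A_j\}$ almost everywhere. Let $q_j=P(A_0=A_j)$ and $q=q_Q+q_g=P(A_QA_g>0)$. A Gaussian pair with nonnegative correlation is positively quadrant dependent, so
\[
q\ge\tfrac12P(A_g>0)+\tfrac12P(A_g<0)=\tfrac12 .
\]
Gaussian integration by parts gives
\[
E\{\xi(\phi)A_0\}=\ip{\phi}{u_Q}q_Q+\ip{\phi}{u_g}q_g\ge dq .
\]
The median lies between $0$ and $A_Q$, so $A_0^2\le A_QA_0$. Since $EA_Q=0$, a second integration by parts gives
\[
EA_0^2\le\omega q_Q+\cov(A_Q,A_g)q_g\le\omega q .
\]
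Therefore
\[
E\{\xi(\phi)-(d/\omega)A_0\}^2\le\sigma^2-d^2q/\omega\le\sigma^2-d^2/(2\omega).
\]
By Jensen's inequality, averaging $A_0$ over $G$ does not increase the left side. Finally, $\tau^2\le d$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Shorter intervals}

\begin{lemma}\label{lem:interval}
If $\Delta>0$, there are $u_j\in N_j$, a Lipschitz function $f$, and $\ell<z_\alpha\sigma$ such that the supremum over the cross of
$P[\,|\xi(\phi)-f\{\delta_Q+\xi(u_Q),\delta_g+\xi(u_g)\}|>\ell\,]$ is less than $\alpha$.
\end{lemma}

\begin{proof}
Take $u_j=(\Delta/\Delta_j)\Pi_j\phi$, so that $\ip{\phi}{u_j}=\Delta$. With $a=\Delta/\sigma^2\le1$, we have $\xi(u_j)=a\xi(\phi)+\xi_j'$, where $\xi'=(\xi_Q',\xi_g')$ is independent of $\xi(\phi)$. Let $f=\kappa f_0$, where $0<\kappa\le1/2$ and $f_0(x_Q,x_g)=E\med(0,x_Q+G,x_g+G)$.

Suppose that $\delta_Q=0$; the other case is symmetric. Condition on $\xi'$, and put $x_j(t)=\delta_j+\xi'_j+at$ and $F(t)=f_0\{x_Q(t),x_g(t)\}$. Then $|F(t)|\le|x_Q(t)|+1$, and
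\[
a\ \ge\ F'(t)=a\,P_G\{(x_Q+G)(x_g+G)>0\}\ \ge\ a\,\Phi(-|x_Q(t)|),
\]
where $\Phi$ is the standard normal distribution function. For the last inequality, the product is positive if $x_g\ge x_Q>-G$, and also if $x_g\le x_Q<-G$. None of these bounds involves $\delta_g$.

The map $t\mapsto t-\kappa F(t)$ has slope in $[1/2,1]$. It takes the values $\pm\ell$ at
\[
t_\pm=\pm\ell+\kappa F(\pm\ell)+O\{\kappa^2|F(\pm\ell)|\}.
\]
The coverage probability is therefore
\[
E\{\Phi(t_+/\sigma)-\Phi(t_-/\sigma)\}=2\Phi(\ell/\sigma)-1+\frac{\kappa}{\sigma}\Phi'(\ell/\sigma)\,E\{F(\ell)-F(-\ell)\}+O(\kappa^2),
\]
uniformly over the cross and over $\ell\in[z_\alpha\sigma/2,z_\alpha\sigma]$. By the lower bound on $F'$, the coefficient of $\kappa$ is bounded away from zero on the same set. Fix $\kappa$ small, and then take $\ell$ sufficiently close to $z_\alpha\sigma$.
\end{proof}

\subsection{Nearly minimax rules of finite dimension}

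\begin{lemma}\label{lem:finite}
For every $\epsilon>0$ there are finite lists $u_Q\subset N_Q$ and $u_g\subset N_g$, and a Lipschitz function $f$, such that everywhere on the cross
\[
E\big[\xi(\phi)-f\{\delta_Q+\xi(u_Q),\delta_g+\xi(u_g)\}\big]^2\le r(P)+\epsilon .
\]
\end{lemma}

\begin{proof}
Write $\phi=\phi_\perp+w$, where $\phi_\perp\in T_Q\cap T_g$ and $w=w_Q+w_g$ with $w_j\in N_j$. In Steps 1 and 2, $C$ denotes constants that do not depend on $\epsilon$.

\emph{Step 1: nearly invariant subspaces.} We discretize a spectrum, as in the Weyl--von Neumann theorem. Let $\Gamma A$ be the polar decomposition of $\Pi_g:N_Q\to N_g$. Here $A$ is a positive semidefinite contraction on $N_Q$, and $\Gamma$ is a partial isometry with $\Gamma^*\Gamma$ the projection onto $(\ker A)^\perp$. The adjoint $\Pi_Q:N_g\to N_Q$ equals $A\Gamma^*$. The operator $A'=\epsilon\lceil A/\epsilon\rceil$, defined by the spectral theorem, has finite spectrum, has the same kernel as $A$, and satisfies $\|A-A'\|\le\epsilon$.

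Let $F_Q$ be the smallest $A'$-invariant subspace containing $w_Q$ and $\Gamma^*w_g$. It has finite dimension. It is invariant under $\Gamma^*\Gamma$, which is a polynomial in $A'$. Put $F_g=\Gamma F_Q+\operatorname{span}(w_g)$, so that $\Gamma^*F_g\subset F_Q$. Replacing $A$ by $A'$ gives
\begin{equation}\label{eq:invariant}
\operatorname{dist}(\Pi_gx,F_g)\le\epsilon\|x\|\quad(x\in F_Q),\qquad
\operatorname{dist}(\Pi_Qx,F_Q)\le\epsilon\|x\|\quad(x\in F_g).
\end{equation}
Let $F=F_Q+F_g$, which contains $w$, and let $E_j$ be the orthogonal complement of $F_j$ in $F$. Then $E_Q\cap E_g=\{0\}$, and counting dimensions gives $F=E_Q+E_g$.

Consider observing $y=s+\xi_F$, where $\xi_F$ is standard Gaussian on $F$ and $s\in E_Q\cup E_g$. For $a\in F$, let $r_F(a)$ be the supremum, over finitely supported priors, of the Bayes risk for estimating $\ip{a}{s}$. Each Bayes risk is a nonnegative quadratic form in $a$ that is at most $\|a\|^2$. Hence $r_F^{1/2}$ is a $1$-Lipschitz seminorm.

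\emph{Step 2: comparison with $r(P)$.} We show that
\begin{equation}\label{eq:compare}
\|\phi_\perp\|^2+r_F(w)\le r(P)+C\epsilon .
\end{equation}
Let $s_Q\in E_Q$, and write $s_Q=x_Q+x_g$ with $x_j\in F_j$. The vector $\Pi_Qs_Q=x_Q+\Pi_Qx_g$ is orthogonal to $F_Q$. By \eqref{eq:invariant} it is within $\epsilon\|x_g\|$ of $F_Q$. With \eqref{eq:angle}, this gives $\|\Pi_Qs_Q\|\le C\epsilon\|s_Q\|$. Also, for any $s_g\in E_g$,
\[
\|s_Q\|^2=\ip{s_Q}{x_g}=\ip{s_Q+s_g}{x_g}\le C\|s_Q+s_g\|\,\|s_Q\| .
\]
Both bounds hold with $Q$ and $g$ exchanged. Define a linear map $J:F\to N_Q+N_g$ by $Js=s-\Pi_js$ for $s\in E_j$. Then $JE_j\subset T_j$ and $\|Js-s\|\le C\epsilon\|s\|$ on $F$. Put $\kappa=1+C\epsilon$, so that $\|J\|\le\kappa$.

In the problem defining $r(P)$, take the parameter to be $t\phi_\perp+Js/\kappa$, with independent finitely supported priors on $t\in\mathbb R$ and $s\in E_Q\cup E_g$. This parameter lies in $T_Q\cup T_g$. Its two parts lie in orthogonal subspaces, so their Bayes risks add. The supremum for the first part is $\|\phi_\perp\|^2$, as in the one-dimensional normal location problem.

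For the second part, $J/\kappa$ is a contraction. The observation can therefore be generated from $y$ by applying $J/\kappa$ and adding independent Gaussian noise. Its Bayes risk is at least the one based on $y$, and its target is $\ip{J^*w/\kappa}{s}$. Thus $r(P)\ge\|\phi_\perp\|^2+r_F(J^*w/\kappa)$. Since $\|J^*w/\kappa-w\|\le C\epsilon$, we obtain \eqref{eq:compare}.

\emph{Step 3: a Lipschitz estimator on $F$.} Now $F$ is fixed, and constants may depend on it. For a Gaussian location problem with a compact parameter set and squared error loss, a least favorable prior exists and its Bayes estimator is minimax \citep{wald1950}. Apply this to the target $\ip{w}{s}$ on $\{s\in E_Q\cup E_g:\|s\|\le b\}$, and call the posterior mean $t_b$. The Bayes risk is weakly continuous in priors on a compact set, so the maximum risk of $t_b$ on this set is at most $r_F(w)$. Also $|t_b|\le b\|w\|$. The function $t_b$ is Lipschitz, because its gradient is a posterior covariance of bounded variables.

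Since $E_Q\cap E_g=\{0\}$, a smooth partition of unity on the unit sphere gives a Lipschitz, positively homogeneous function $t_\infty$ that equals $\ip{\Pi_{E_j}w}{y}$ on a conic neighborhood of $E_j$, for each $j$. On $E_Q\cup E_g$ its error is at most $C\|\xi_F\|$. As $\|s\|\to\infty$ in $E_j$, its risk tends uniformly to $\|\Pi_{E_j}w\|^2$. This limit is at most $r_F(w)$, as priors on the line through $\Pi_{E_j}w$ show.

Let $\chi(y)$ equal $1$ for $\|y\|\le b/3$, equal $0$ for $\|y\|\ge2b/3$, and be linear in $\|y\|$ in between. The estimator $t=\chi t_b+(1-\chi)t_\infty$ is Lipschitz, and its error is at most $C(b+\|\xi_F\|)$. So the event $\|\xi_F\|>b^{1/2}$ contributes $o(1)$ to its risk as $b\to\infty$, uniformly in $s$.

Off this event, for large $b$, we have $t=t_b$ if $\|s\|\le b/4$, and $t=t_\infty$ if $\|s\|\ge b$. For the remaining $s$, both estimators have risk at most $r_F(w)+o(1)$, and $|\chi(y)-\chi(s)|\le3b^{-1/2}$. Minkowski's inequality then bounds the root risk by $(1+6b^{-1/2})\{r_F(w)+o(1)\}^{1/2}$. For large $b$, the risk of $t$ is thus at most $r_F(w)+\epsilon$ on all of $E_Q\cup E_g$.

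\emph{Step 4: the rule.} Let $u_j$ be a basis of $F_j$. The inner products of $y$ with $u_Q$ and $u_g$ are linear coordinates on $F$, in which $E_Q\cup E_g$ is the cross. Set $f=\ip{w}{y}-t(y)$ in these coordinates. Its error is $\xi(\phi_\perp)+t(y)-\ip{w}{s}$, and $\xi(\phi_\perp)$ is independent of $y$. By \eqref{eq:compare}, its risk is at most $r(P)+(C+1)\epsilon$, with the constant $C$ of Step 2. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Minimax marginal raking}

We prove three further lemmas and then the main results. For $P\in\cM_c$, put $\iota=-(E\dot\psi_{\theta_*})^{-1}\psi_{\theta_*}$. For a smooth family $u_\theta$ of functions of $O$, define its linearization
\[
\cL u=u_{\theta_*}-Eu_{\theta_*}+(E\dot u_{\theta_*})^\top\iota .
\]
Let $\Sigma(P)$ be the covariance matrix of $\cL S$, computed coordinatewise, and let $\phi_0=\cL(\cA_\theta H_\theta)$. We will use the following coupling. If two Gaussian vectors are generated from the same standard normal vector, the resulting errors satisfy, for every $\delta$,
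\begin{equation}\label{eq:coupling}
\big[E\{e_f^{\Sigma}(\delta)-e_f^{\Sigma'}(\delta)\}^2\big]^{1/2}\le\{1+\operatorname{Lip}(f)\}\,\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\mathrm{Frob}} .
\end{equation}

\subsection{Uniform Gaussian approximation}

\begin{lemma}\label{lem:gauss}
Let $f$ and $\Lambda:\mathbb R\to[0,1]$ be $k$-Lipschitz functions that may depend on the pilot sample. Put $\delta_n=N^{1/2}Em_{\theta_*}$. Uniformly over $P\in\cM_c$,
\[
E\big(\Lambda[N^{1/2}\{\mu_{1,n}(f)-\mu_1\}]\mid\text{pilot}\big)=E_{\Sigma_n}\Lambda\{e_f(\delta_n)\}+o_P(1),
\]
and $\|\Sigma_n-\Sigma(P)\|=o_P(1)$. With probability tending to one uniformly, no correct model is rejected, and hence $\delta_n\in\cC_n$.
\end{lemma}

\begin{proof}
All bounds below are uniform over $\cM_c$. The first two blocks of $\psi_\theta$ involve only their own parameters. Each of the last two involves its own parameter and $(\gamma,\lambda)$. Hence (A2) and (A3) imply $|E\psi_\theta|\ge c'|\theta-\theta_*|$ for some $c'>0$. In particular, $(E\dot\psi_{\theta_*})^{-1}$ is bounded.

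The class $\{\psi_\theta\}$ is bounded and Lipschitz in a finite-dimensional parameter, so $\sup_\theta|(\PP_N-P)\psi_\theta|=O_P(N^{-1/2})$. Thus $\theta_N-\theta_*=O_P(N^{-1/2})$. The minimized norm is $O_P(N^{-1})$, as evaluation at $\theta_*+\PP_N\iota$ shows. Taylor expansion now gives $\theta_N-\theta_*=\PP_N\iota+O_P(N^{-1})$.

The coordinates of $S_\theta$ and their first two derivatives have a common bound. Another Taylor expansion gives, in Euclidean norm,
\begin{equation}\label{eq:expansion}
N^{1/2}(\PP_NS_{\theta_N}-ES_{\theta_*})=N^{1/2}\,\PP_N\cL S+O_P\{(k/N)^{1/2}\}.
\end{equation}
In particular, $v_0(P)=\|\phi_0\|^2$, which is bounded. The same expansion holds in the pilot sample. The calibration variables of a correct model have mean zero at $\theta_*$, so their fitted pilot means are $O_P\{(k/n_0)^{1/2}\}=o_P(n_0^{-1/4})$. This proves the last assertion.

Summing second moments over entries gives $\|\Sigma_n-\Sigma(P)\|_{\mathrm{Frob}}=O_P(kn_0^{-1/2})$. The operator-norm inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ then shows that the square roots differ by $O_P(kn_0^{-1/4})$ in Frobenius norm.

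It remains to replace $N^{1/2}\PP_N\cL S$ by a $N\{0,\Sigma(P)\}$ vector. Convolve a $1$-Lipschitz function on $\mathbb R^{1+4k}$ with $N(0,b^2I)$. This changes it by at most $Cbk^{1/2}$ and bounds its third directional derivatives by $Cb^{-2}$. Since $|\cL S|\le Ck^{1/2}$, replacing the summands by Gaussian vectors one at a time changes the expectation of the smoothed function by at most $Ck^{3/2}b^{-2}N^{-1/2}$. With $b=N^{-1/6}$, the total error is at most $Ck^{3/2}N^{-1/6}$.

Given the pilot sample, $(x_0,x_1)\mapsto\Lambda\{x_0-f(\delta_n+x_1)\}$ is bounded and $k(1+k)$-Lipschitz. Combine the last bound with \eqref{eq:expansion} and \eqref{eq:coupling}. Each error is a power of $k=\lceil\log n\rceil$ times a negative power of $n$, and so tends to zero.
\end{proof}

\subsection{The span of the calibration variables}

Fix $P\in\cM_c$ satisfying (A1). The models $\pi$ and $\eta$ are partners, as are $Q$ and $g$. Call a correct model \emph{forced} if its partner is incorrect at $P$. Let $\cZ_j$ be the linear span of $\{\cL m_{j,l}:l\ge1\}$. Let $\cZ$ be the sum of the $\cZ_j$ over forced models, with $\cZ=\{0\}$ if there are none.

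\begin{lemma}\label{lem:span}
We have $\phi_0-\phi\in\overline{\cZ}$. For each correct $j\in\{Q,g\}$, we have $N_j\subset\overline{\cZ+\cZ_j}$.
\end{lemma}

\begin{proof}
Replace $h_l$ in the definition of $m_{j,l}$ by a bounded measurable function $h$, and call the result $m_j(h)$. By (A2), the map $h\mapsto\cL m_j(h)$ is continuous for the $L^2$ norm of the sum of the law of $D$ and $P_V\otimes\nu$. Hence $\cL m_j(h)\in\overline{\cZ_j}$. Below we use versions of $Q$, $1/g$ and $1/\pi$ that are bounded everywhere.

Write $u\approx u'$ if two families agree almost surely at $\theta_*$ and their means differ by $O(|\theta-\theta_*|^2)$. For functions of $O$, this implies $\cL u=\cL u'$. Let $u_\theta$ be a bounded smooth family of functions of $D$, and put $u_*=u_{\theta_*}$. By \eqref{eq:dr1},
\[
\cA_\theta u_\theta-\cA u_\theta\approx
\begin{cases}
m_\pi\big[\{E(u_*\mid V)-E_{\lambda_*}(u_*\mid V)\}/\pi\big]&\text{under (B3)},\\
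m_\eta\big[(1/\pi_{\gamma_*}-1/\pi)u_*\big]&\text{under (B4)}.
\end{cases}
\]
If both conditions hold, the right side is zero. Otherwise the model that appears is forced. In every case,
\begin{equation}\label{eq:layer}
\cL(\cA_\theta u_\theta)-\cL(\cA u_\theta)\in\overline{\cZ}.
\end{equation}
In the same way, \eqref{eq:dr2} gives
\[
H_\theta-H\approx
\begin{cases}
X(1/g_{\zeta_*}-1/g)\,(Y-Q_\beta)&\text{under (B1)},\\
g^{-1}\{Q(1,L)-Q_{\beta_*}(1,L)\}\,(X-g_\zeta)&\text{under (B2)}.
\end{cases}
\]
Again the right side is zero unless the model that appears is forced. The operator $\cA$ preserves means, and therefore preserves $\approx$. Apply $\cL\cA$ to both sides, and use \eqref{eq:layer} for $H_\theta$ and for the right side. Since $\cL(\cA H)=\phi$, this proves the first claim.

If (B1) holds and $h$ is bounded with $E(h\dot Q_{\beta_*})=0$, then $\cL[\cA\{h(Y-Q_\beta)\}]=\cA\{h(Y-Q)\}$. By \eqref{eq:layer}, this differs from $\cL m_Q(h)$ by an element of $\overline{\cZ}$. Such functions are dense in $N_Q$. The argument for $N_g$ is the same.
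\end{proof}

\subsection{Submodels}

\begin{lemma}\label{lem:paths}
Let $P\in\cM_c$ satisfy (A1) and (B3), and let $j\in\{Q,g\}$ be correct. For every $s$ in a dense linear subspace of $T_j$, consisting of bounded functions, there is a path $P_t\in\cM$ with
\[
dP_t/dP=1+ts+O(t^2)\ \text{ uniformly},\qquad \mu_1(P_t)=\mu_1(P)+t\ip{\phi}{s}+O(t^2).
\]
\end{lemma}

\begin{proof}
Take $j=Q$. Keep $\pi$ fixed and multiply the density of $D$ by
\[
\{1+ts_1(X,L)\}\Big\{1+ts_2(D)+\frac{(Q_{\beta_*+ta}-Q)(Y-Q)}{\var(Y\mid X,L)}\Big\}.
\]
Here $a$ is a fixed vector, $s_1$ and $s_2$ are bounded, $Es_1=0$, and $E(s_2\mid X,L)=E(s_2Y\mid X,L)=0$. For small $t$ this defines a distribution with outcome regression $Q_{\beta_*+ta}$, so $P_t\in\cM$. The ideal-data scores $s^F$ of these paths form a linear space. Its orthogonal complement among mean-zero functions is $\{h(X,L)(Y-Q):E(h\dot Q_{\beta_*})=0\}$.

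The observed-data score is
\[
s=E(s^F\mid O)=\cA\big[\pi\{s^F-E(s^F\mid V)\}+E(s^F\mid V)\big].
\]
By (A1), the map $s^F\mapsto s$ is an isomorphism from the mean-zero square-integrable functions of $D$ onto $\cT$. It satisfies $\ip{\cA u}{s}=E(us^F)$, so the scores are dense in $T_Q$. Applying \eqref{eq:dr2} under $P_t$, with the original $Q$ and $g$ in place of the working functions, gives $\mu_1(P_t)=E_{P_t}H+O(t^2)$. This proves the expansion of $\mu_1$. For $j=g$, replace $Y$, $(X,L)$ and $Q_\beta$ in the construction by $X$, $L$ and $g_\zeta$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} Apply Lemma~\ref{lem:gauss} with $\Lambda(x)=\min(x^2,M)/M$. Since $n/N\to1$, uniformly on $\cM_c$,
\begin{equation}\label{eq:risk}
E\min\{n(\mu_{1,n}-\mu_1)^2,M\}\le E\min\{\varrho(f_n;\Sigma_n,\cC_n),M\}+o(1).
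\end{equation}
Comparison with $f=0$ gives $\varrho(f_n;\Sigma_n,\cC_n)\le v_0(P)+o_P(1)$, which proves the first claim. For coverage, apply the lemma to $f_n'$ and $\Lambda_{\ell_n}$, and note that $\Lambda_\ell(x)\ge1\{|x|>\ell\}$.

\emph{Part (c).} For a correct $j$, priors on the line through $\phi-\Pi_j\phi$ give $r(P)\ge\sigma_j^2$. If only $j$ is correct, the observation at $u=\phi-\Pi_j\phi$ is unbiased on $T_j$ and has variance $\sigma_j^2$, so equality holds. If both are correct, then $r(P)\ge\max_j\sigma_j^2=\sigma^2-\Delta$. For the upper bound, subtract the rule of Lemma~\ref{lem:median}, with $d=\Delta$, from the observation at $\phi$; subtract nothing if $\Delta=0$. The lemma applies because $\delta_j=\ip{u_j}{s}$ vanishes for $s\in T_j$.

\emph{Part (b), upper bound.} By a diagonal argument, it suffices to bound the truncated risk along any sequence $P_n\in\cM$ converging to $P$ in total variation.

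The maps $\theta\mapsto E_{P_n}\psi_\theta$ converge uniformly, with their derivatives, to $E_P\psi_\theta$. Treat the four blocks in order. The inverse function theorem gives a root converging to the root under $P$. It also gives the inequality in (A3), with constant $c/2$, on a small fixed ball. Outside that ball the inequality follows from uniform convergence. Thus $P_n\in\cM_{c/2}$ for large $n$, and $\theta_*(P_n)\to\theta_*(P)$. Each fixed entry of $E_{P_n}S_{\theta_*(P_n)}$ and of $\Sigma(P_n)$ converges to its value under $P$.

If a model is incorrect at $P$, one of its calibration variables has nonzero mean under $P$. This follows from uniqueness of Fourier transforms and, for $Q$ and $g$, the vanishing of \eqref{eq:dr1}. Such a model is rejected with $P_n$-probability tending to one. By Lemma~\ref{lem:gauss}, a pair that is correct at $P_n$ survives. Hence, with probability tending to one, $\cC_n\subset\cC(P)$, where $\cC(P)$ is the union of the $\cC_{ij}$ over pairs correct at $P$. All forced blocks vanish on $\cC(P)$.

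Fix $\epsilon>0$. We construct a fixed Lipschitz rule $f$, involving finitely many calibration variables, such that
\begin{equation}\label{eq:competitor}
\varrho\{f;\Sigma(P),\cC(P)\}\le r(P)+2\epsilon .
\end{equation}
We realize $(\xi_0,\xi_1)$ as $\{\xi(\phi_0),\xi(\cL m)\}$.

Suppose first that only one $j\in\{Q,g\}$ is correct. It is forced, so Lemma~\ref{lem:span} gives $\phi_0-(\phi-\Pi_j\phi)\in\overline{\cZ}$. Approximate this element by $a_0^\top\cL m$, with $a_0$ finitely supported on the forced blocks, and put $f(x)=a_0^\top x$. On $\cC(P)$, the error $e_f(\delta)$ does not depend on $\delta$. It can be made arbitrarily close in $L^2$ to $\xi(\phi-\Pi_j\phi)$, which gives \eqref{eq:competitor}.

Suppose next that both are correct. Take lists $u_Q,u_g$ and a function $f^0$ from Lemma~\ref{lem:finite}. By Lemma~\ref{lem:span}, we can approximate $\phi_0-\phi$ by $a_0^\top\cL m$, using only forced blocks. We can also approximate the list $u_j$ by $A_j\cL m$, for a matrix $A_j$ that uses only block $j$ and forced blocks. Put
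\[
f(x)=a_0^\top x+f^0(A_Qx,A_gx).
\]
For $\delta\in\cC(P)$, we have $a_0^\top\delta=0$, and $(A_Q\delta,A_g\delta)$ lies on the cross. Since $f^0$ is Lipschitz, $e_f(\delta)$ can be made arbitrarily close in $L^2$, uniformly in $\delta$, to the error of $f^0$ at that point. This again gives \eqref{eq:competitor}.

For large $n$, the rule $f$ is a candidate in step 5. Applying \eqref{eq:coupling} to the coordinates that it uses yields $\varrho(f_n;\Sigma_n,\cC_n)\le r(P)+2\epsilon+o_{P_n}(1)$. Now use \eqref{eq:risk} and let $\epsilon\to0$.

\emph{Part (d).} Repeat the preceding construction. If both models are correct, take $f^0$ and $\ell(P)$ from Lemma~\ref{lem:interval} when $\Delta>0$, and take $f^0=0$ and $\ell(P)=z_\alpha\sigma$ when $\Delta=0$. If only $j$ is correct, use the linear rule and $\ell(P)=z_\alpha\sigma_j$.

In each case, the error being approximated exceeds $\ell(P)+\epsilon$ in absolute value with probability at most some $\alpha'<\alpha$, uniformly in $\delta$. Choose the approximation fine enough, and apply \eqref{eq:coupling} and Chebyshev's inequality. With probability tending to one,
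\[
\sup_{\delta\in\cC_n}P_{\Sigma_n}\{|e_f(\delta)|>\ell(P)+2\epsilon\}\le\alpha .
\]
Since $\Lambda_\ell(x)\le1\{|x|>\ell-1/k\}$, it follows that $\ell_n\le\ell(P)+2\epsilon+2/k$ on this event.

\emph{Part (b), lower bound.} Take a prior with weights $q_i$ on finitely many scores $s_i$ from Lemma~\ref{lem:paths}. Let $P_{i,n}$ be the corresponding paths at $t=n^{-1/2}$, and let $L_{i,n}$ be their $n$-sample likelihood ratios to $P$. Then
\[
t_{i,n}=n^{1/2}\{\mu_1(P_{i,n})-\mu_1(P)\}\to\ip{\phi}{s_i}.
\]
By Taylor expansion and the central limit theorem, the $L_{i,n}$ converge jointly in distribution under $P$ to $L_i=\exp\{\xi(s_i)-\|s_i\|^2/2\}$.

Projecting $n^{1/2}\{\tilde\mu_n-\mu_1(P)\}$ onto a fixed interval containing all the $t_{i,n}$ does not increase any loss. After this projection, truncation at a large $M$ has no effect. The average truncated risk is therefore at least
\[
E_P\min_x\sum_iq_iL_{i,n}(x-t_{i,n})^2 .
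\]
The integrand is a nonnegative continuous function of the $L_{i,n}$ and $t_{i,n}$. By Fatou's lemma, the lower limit is at least $E\min_x\sum_iq_iL_i(x-\ip{\phi}{s_i})^2$, which is the Gaussian Bayes risk. By Fatou's lemma again, this Bayes risk is lower semicontinuous in the $s_i$. The available scores are dense in each $T_j$, so the supremum over such priors is $r(P)$. Each $P_{i,n}$ belongs to $\cM$ and converges to $P$. Hence $\cR(\tilde\mu_n,P)\ge r(P)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\tilde\phi$ be the influence function of $\tilde\mu_n$, and let $s$ be a score from Lemma~\ref{lem:paths}. By Le Cam's third lemma \citep[Example 6.7]{vaart1998}, along the path at $t=n^{-1/2}$ the scaled error converges in distribution to $N(\ip{\tilde\phi-\phi}{s},\|\tilde\phi\|^2)$. Thus
\[
\cR(\tilde\mu_n,P)\ge\|\tilde\phi\|^2+\ip{\tilde\phi-\phi}{s}^2 .
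\]
The score can be multiplied by any constant. Finite risk therefore forces $\tilde\phi-\phi$ to be orthogonal to $T_Q$ and $T_g$. Their sum is dense in $\cT$, because $N_Q\cap N_g=\{0\}$. Since $\phi\in\cT$, we conclude that $\|\tilde\phi\|^2=\sigma^2+\|\tilde\phi-\phi\|^2\ge\sigma^2$.
\end{proof}

\end{document}
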